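# A shape dichotomy for rule explosion in hierarchical fuzzy Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the sign of the if-part sets controls rule explosion in iterative fuzzy Bayesian inference. Fix a hierarchical model with an analytic log-likelihood and an analytic or rule-based prior. Then polylogarithmically many sinc rules in $n/\epsilon$ approximate the posterior after any $n$ observations with uniform error $\epsilon$. The same holds for every marginal posterior. The sinc sets lie on a grid that does not depend on the data. Every smooth shape that changes sign and vanishes at infinity achieves the same rule count. No standard nonnegative shape does. We give a four-parameter normal model in which Gaussian, Laplace, Cauchy, triangular, beta, and gamma systems need at least $cn^{1/12}$ rules to reach a fixed $L^1$ error. This holds for arbitrary centers, widths, weights, and signed centroids. A bounded number of sinc rules reaches the same error for all $n$. The upper bound for marginals rests on a closure theorem: a variable can be integrated out of a rational function with exponentially small error and only a polynomial increase in size.

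**Keywords** Additive fuzzy system · Hierarchical Bayes · Rule explosion · Sinc set function · Rational approximation · Marginalization

## 1 The sign of the if-part sets controls rule explosion

We determine which if-part shapes let a small fuzzy system track a Bayesian posterior through many updates. Let $I=[-1,1]$. Let $u\in I^D$ list all parameters and hyperparameters of a hierarchical model. The joint prior probability density function (pdf) may be $p(u)=h(\theta|\tau)\pi(\tau)$ or may have more levels. Data $x_1,\dots,x_n$ give the posterior pdf

$$f_n(u)=\frac{p(u)\prod_{i=1}^n g(x_i|u)}{\int_{I^D}p(v)\prod_{i=1}^n g(x_i|v)\,dv}. \tag{1}$$

Osoba et al. (2011, 2012) proved that standard additive model (SAM) fuzzy systems uniformly approximate Bayesian posteriors. They also showed that each update multiplies their rule count by the number of likelihood rules. Their semi-conjugate if-part sets gain parameters at each update as well. They asked whether semi-conjugacy or some other technique can reduce this exponential growth. Mitaim and Kosko (2001) had asked which if-part shape is best. Their simulations favored $\operatorname{sinc}(t)=\sin(t)/t$ even though sinc takes negative values. Theorem 1 shows that these negative values are what allow very slow rule growth.

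Call a model *admissible* on a set $\mathcal X$ of data values if two conditions hold.

**(A)** The functions $\log g(x|\cdot)$ for $x\in\mathcal X$ extend holomorphically to one complex neighborhood of $I^D$ and are uniformly bounded there.

**(B)** The prior $p$ is compressible in the sense of Sect. 2.4. There are constants $c,C>0$ such that every ball of radius $\rho\le1$ centered in $I^D$ has prior probability at least $c\rho^C$.

Condition (A) holds if $\mathcal X$ is compact and $g$ is positive and real analytic near $\mathcal X\times I^D$. This includes positive SAM likelihoods with Gaussian, Cauchy, or sinc sets. Condition (B) holds if each level of the prior is positive and is either analytic or a SAM with Gaussian, Cauchy, sinc, Laplace, or triangular sets. The model need not be identifiable. The data need not come from the model.

Call a shape *tame* if it is definable in the real field with exponentiation. This covers shapes given in finitely many pieces by arithmetic operations, real powers, exponentials, and logarithms. The Gaussian, Laplace, Cauchy, triangular, trapezoidal, hyperbolic-tangent, beta, and gamma shapes are tame.

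**Theorem 1** *Shape Dichotomy Theorem.*

*(i) Let the shape $a$ be sinc or any other $C^\infty$ function that takes both signs and vanishes at $\pm\infty$. Each admissible model has a constant $C$ such that the following holds for all $n\ge2$, all data in $\mathcal X$, and all $0<\epsilon<1/2$. The posterior $f_n$ and each of its marginals lie uniformly within $\epsilon$ of a pdf that is a SAM of shape $a$ with at most*

$$C\log^C(n/\epsilon)$$

*rules. The joint posterior needs at most $C\log^{2D}(n/\epsilon)$ rules if $p$ is analytic. The sinc if-part sets do not depend on the data.*

*(ii) There is an admissible model with $D=4$, a data sequence, and an $\epsilon_0>0$ with the following property. Each nonnegative tame shape $a$ has a constant $c_a>0$ such that every SAM $F$ of shape $a$ with $\int|F-f_n|\le\epsilon_0$ has at least $c_an^{1/12}$ rules.*

Uniform error controls $L^1$ error on the cube. So a smooth tame shape that vanishes at infinity gives polylogarithmic rule growth in all admissible models if and only if it changes sign. The negative lobe can be arbitrarily shallow.

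Several earlier results are close. Fourier methods show that sinc has nearly the best approximation rate within certain classes of one-input fuzzy systems (Luo et al. 2008; Kybernetes 2009). Kosko (2018) mitigates rule explosion by sampling rules. Mixture reduction merges Gaussian components (Runnalls 2007). Rudi and Ciliberto (2021) compress products of signed Gaussian models. Part (ii) limits any method whose output is a SAM with factorable Gaussian sets. Huggins et al. (2017) store polynomial approximations of the log-likelihood as running sums. We borrow that step. Their posterior is the exponential of a polynomial and is not a small rule base.

Subtraction is known to give exponential savings over monotone circuits and nonnegative mixtures as the dimension grows (Valiant 1980; Loconte et al. 2024). Our separation holds in dimension four. The weaker systems may also divide and may subtract freely in the numerator. They lack only cancellation in the denominator.

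Section 2 links sign-changing sets to rational functions. Section 3 proves part (i). Section 4 proves a stronger form of part (ii) that also covers semi-conjugate sets. The Appendix proves the Marginalization Theorem.

## 2 Additive fuzzy systems and rational functions

### 2.1 SAM fuzzy systems

An $m$-rule SAM on $I^d$ has the form (Kosko 1996)

$$F(u)=\frac{\sum_{j=1}^m w_ja_j(u)c_j}{\sum_{j=1}^m w_ja_j(u)},\qquad a_j(u)=\prod_{i=1}^d a_{ij}(u_i). \tag{2}$$

The weights $w_j>0$ absorb the then-part volumes. The centroids $c_j$ are real. The denominator must not vanish on $I^d$. The if-part sets factor across coordinates as they do in Osoba et al. (2012). The SAM has *shape* $a$ if $a_{ij}(t)=a((t-\nu_{ij})/\sigma_{ij})$ for centers $\nu_{ij}\in\mathbb R$ and widths $\sigma_{ij}>0$.

### 2.2 The sinc representation theorem

A *sinc grid SAM of order* $K\ge1$ has one rule for each $j\in\{0,\dots,K\}^d$. Its center $\nu_j$ has coordinates $-1+2j_i/K$. All widths equal $2/(\pi K)$. The next theorem puts the classical barycentric formula (Berrut 1989; Berrut and Trefethen 2004) in SAM form. The alternating lobes of sinc absorb the alternating barycentric signs.

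**Theorem 2** *Sinc Representation Theorem. The sinc grid SAMs of order $K$ are exactly the ratios $P/Q$ of real polynomials of degree at most $K$ in each variable with $Q>0$ on $I^d$. The weights and centroids are*

$$w_j=Q(\nu_j)\prod_{i=1}^d\binom K{j_i},\qquad c_j=\frac{P(\nu_j)}{Q(\nu_j)}. \tag{3}$$

*Proof* Put $t=K(u+1)/2$ in one variable. The $j$th set function is $\operatorname{sinc}(\pi(t-j))=(-1)^j\sin(\pi t)/(\pi(t-j))$. Lagrange interpolation gives

$$\sum_{j=0}^K\binom Kj q(j)\operatorname{sinc}(\pi(t-j))=\beta(t)q(t) \tag{4}$$

for each polynomial $q$ of degree at most $K$. Here

$$\beta(t)=\frac{(-1)^KK!\sin\pi t}{\pi\prod_{j=0}^K(t-j)}=\frac{K!}{\Gamma(t+1)\Gamma(K+1-t)}.$$

The function $\beta$ is log-concave on $[0,K]$ and equals 1 at both ends. So $\beta\ge1$ there. Apply (4) in each coordinate. The choice (3) gives numerator $P\prod_i\beta(t_i)$ and denominator $Q\prod_i\beta(t_i)$ in (2).

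Conversely any weights and centroids determine $P$ and $Q$ through (3) by interpolation. The polynomial $Q$ is positive at the centers and has no zero on the cube. So it is positive on the cube. □

**Corollary 2.1** *Exact conjugacy of sinc grids. The product of sinc grid SAMs of orders $K_1$ and $K_2$ is a sinc grid SAM of order $K_1+K_2$.*

So $n$ exact updates with a prior and likelihoods of order $K$ need only $((n+1)K+1)^d$ rules. The product-rule construction uses $(K+1)^{d(n+1)}$ rules.

### 2.3 Other shapes with a negative lobe

Degree means total degree from now on. Recovering polynomials from wide copies of one function is a standard device (Leshno et al. 1993). The extra difficulty here is that the weights must be positive.

**Theorem 3** *Negative Lobe Theorem. Let $a\in C^\infty(\mathbb R)$ take both signs and vanish at $\pm\infty$. Let the real polynomials $P$ and $Q$ have degree at most $K$ with $Q>0$ on $I^d$. Then $P/Q$ is a uniform limit on $I^d$ of SAMs of shape $a$ with at most $(2K+2)^d$ rules.*

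*Proof* Every derivative of $a$ takes both signs. Suppose instead that $a^{(r)}$ has one sign for some $r\ge1$. Then $a^{(r-1)}$ is monotone. Its limits at $\pm\infty$ must be zero because $a$ vanishes there. So $a^{(r-1)}\equiv0$. Then $a$ is a polynomial and hence zero.

Consider the Taylor polynomials $T_{t,\lambda}(v)=\sum_{r\le K}a^{(r)}(t)\lambda^rv^r/r!$ for $t\in\mathbb R$ and $\lambda>0$. Their convex cone contains all one-variable polynomials of degree at most $K$. Otherwise it lies in a half-space. Then some nonzero vector $\gamma$ satisfies $\sum_r\gamma_ra^{(r)}(t)\lambda^r\ge0$ for all $t$ and $\lambda$. Take the least $r$ with $\gamma_r\ne0$ and let $\lambda\to0$. This forces $a^{(r)}$ to have one sign.

Choose a basis among the $T_{t,\lambda}$. Carathéodory's theorem writes minus the sum of this basis as a nonnegative combination of at most $K+1$ of the $T_{t,\lambda}$. So at most $2K+2$ of them generate the whole space as a cone. Their $d$-fold tensor products $T_j$ generate the tensor product space as a cone. In particular zero is a combination of the $T_j$ with all coefficients at least 1.

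The polynomials $h^KQ(v/h)$ and $h^KP(v/h)$ have bounded coefficients for $0<h\le1$. So we can write them as $\sum_jw_jT_j(v)$ and $\sum_jw_jc_jT_j(v)$ with $w_j\ge1$ and with $w_j$ and $c_j$ bounded in $h$. The if-part set $a_j(u)=\prod_ia(t_{j_i}+\lambda_{j_i}hu_i)$ equals $T_j(hu)+O(h^{K+1})$ on $I^d$. Thus (2) equals $(P+O(h))/(Q+O(h))$. □

### 2.4 The size of a rational function

Let $s\ge2$. A function on a cube has *size at most* $s$ if it equals $P/Q$ for polynomials of degree at most $s$ with

$$|P|\le2^s\quad\text{and}\quad2^{-s}\le Q\le2^s\quad\text{on the cube}.$$

We allow complex coefficients in $P$. Conjugates and real parts then obey the same size bound. The symbol $\mathrm{poly}(s)$ denotes a positive quantity at most $s^C$ for an absolute constant $C$.

**Lemma 1** *(a) Let $\Phi$ be a polynomial of degree at most $s$ in $k\le s$ variables whose coefficients have total modulus at most $2^s$. If $r_1,\dots,r_k$ have size at most $s$ then $\Phi(r_1,\dots,r_k)$ has size $\mathrm{poly}(s)$. (b) If $r$ has size at most $s$ and $|r|\ge2^{-s}$ then $1/r$ has size $\mathrm{poly}(s)$.*

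*Proof* Use the common denominator $\prod_iQ_i^{\lceil s\rceil}$ in (a). Write $1/r=Q\bar P/|P|^2$ in (b). □

Part (a) covers determinants, matrix powers, and the coefficients of products of polynomials whenever all dimensions and exponents are $\mathrm{poly}(s)$. We nest the lemma only a bounded number of times.

We use three classical facts.

**(F1)** Let $k\ge5$ and $N(t)=\prod_{j=0}^{k-1}(t+e^{-j/\sqrt k})$. Then $t\,\frac{N(t)-N(-t)}{N(t)+N(-t)}$ lies within $3e^{-\sqrt k}$ of $|t|$ on $I$ (Newman 1964). The denominator is at least $2N(0)\ge e^{-k^{3/2}}$. So the size is $\mathrm{poly}(k)$.

**(F2)** Let a function be holomorphic and bounded by $M$ on a fixed neighborhood of $I^D$. Truncating its Chebyshev series at degree $k$ in each variable gives error at most $CMe^{-ck}$. The positive constants depend only on the neighborhood (see Trefethen 2017).

**(F3)** Let $E_L(y)=\sum_{j=0}^Ly^j/j!$. Then $0\le1/E_L(y)-e^{-y}\le2^{-L}$ for all $y\ge0$ (Cody et al. 1969). This follows by comparing coefficients in $2^L(e^y-E_L(y))\le e^yE_L(y)$.

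Call a real function *compressible* if there is a constant $C$ such that for each $b\ge2$ it lies uniformly within $2^{-b}$ of a real function of size at most $Cb^C$. Analytic functions are compressible by (F2). Lemma 1, (F1), and (F2) show that the class is closed under sums, products, absolute values, exponentials, and quotients with nonvanishing denominators. So it contains the SAM priors listed in Sect. 1.

## 3 Polylogarithmic rule growth with hyperpriors

Hierarchical inference multiplies densities and integrates out parameters. Rational functions are closed under multiplication but not under integration. Their parametric integrals involve algebraic and transcendental functions (see Cluckers and Miller 2011 for a class that is closed). Fixed quadrature rules do not help because a function of size $s$ can have a moving peak of exponentially small width. The multivariate constructions of Boullé et al. (2024) start from a known singular curve. The next theorem needs no such information and is uniform in the degree. Its proof is in the Appendix.

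**Theorem 4** *Marginalization Theorem. Let the real function $r(u,\tau)$ have size at most $s$ on $I^d\times I$. Then a real function $R$ of size $\mathrm{poly}(s)$ on $I^d$ satisfies $|R(u)-\int_Ir(u,\tau)\,d\tau|\le2^{-s}$ for all $u\in I^d$.*

*Proof of Theorem 1(i)* Constants may depend on the model. Put $b=\lceil C_1\log_2(n/\epsilon)\rceil$ with $C_1\ge1$ chosen at the end. Let $\ell=\sum_i\log g(x_i|\cdot)$. Condition (A) and (F2) give a Chebyshev truncation $\tilde\ell$ of degree $O(b)$ with $|\ell-\tilde\ell|\le2^{-b}$. Define

$$y=\max_{I^D}\tilde\ell-\tilde\ell,\qquad Z=\int_{I^D}pe^{-y}.$$

Then $0\le y\le O(n)$. Cauchy's estimates show that $\ell$ is $O(n)$-Lipschitz. So $y=O(1)$ within distance $1/n$ of a maximizer of $\ell$. Condition (B) gives $1/Z=O(n^{C_0})$ for a constant $C_0$ that does not depend on $C_1$.

The pdf $pe^{-y}/Z$ agrees with $f_n$ up to a factor between $\exp(-2^{1-b})$ and $\exp(2^{1-b})$. Both pdfs are $O(n^{C_0})$. Choose $\tilde p$ of size at most $Cb^C$ within $2^{-b}$ of $p$ and put

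$$r=\frac{\tilde p}{Z\,E_b(y)}. \tag{5}$$

The polynomial $E_b(y)$ has degree $O(b^2)$ and lies between 1 and $2^{O(b^2)}$. So the size of $r$ is polynomial in $b$. Fact (F3) gives $|r-f_n|=O(n^{C_0}2^{-b})$.

Apply Theorem 4 with $s\ge b$ once for each coordinate that the marginal removes. There are at most $D$ steps. Each step at most doubles the previous error and adds at most $2^{-b}$. The size stays polynomial in $b$. Theorem 2 or Theorem 3 now gives a SAM with at most $Cb^C$ rules and with uniform error at most some $\eta=O(n^{C_0}2^{-b})$.

Add $2\eta$ to all centroids. The output becomes positive and its integral is $1+O(\eta)$. Divide the centroids by this integral. The result is a pdf with error $O(n^{2C_0}2^{-b})$. This is at most $\epsilon$ if $C_1$ is large.

An analytic prior lets us take $\tilde p$ to be a polynomial of degree $O(b)$. Then (5) has degree $O(b^2)$ and needs $O(b^{2D})$ rules. All degree bounds depend only on the model and $b$. So one sinc grid serves for all data. □

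The proof also controls the number of parameters. Fix a horizon $n$. The construction uses the data only through $\tilde\ell$. Truncation is linear and so the $O(b^D)$ coefficients of $\tilde\ell$ are running sums. The same sinc sets serve at every time up to $n$. Only the weights and centroids change. These need only polynomially many bits in $b$ because of the size bounds in (3) and because $\beta\ge1$ in (4).

## 4 Rule explosion for nonnegative if-part sets

### 4.1 A normal model with a curved ridge

Let $\theta\in I^4$ have any positive continuous prior $p$. The prior may be the marginal of a hierarchy. Let

$$x_i\sim N(\mu(\theta),1),\qquad\mu(\theta)=\theta_1+\theta_2+\theta_3\theta_4. \tag{6}$$

Suppose that the sample mean satisfies $|\bar x|\le1/4$. This is typical when the true mean lies in $(-1/4,1/4)$. Put $\delta=n^{-1/2}$. Then

$$f_n(\theta)=\frac{p(\theta)}{Z_n}\exp\Big(-\frac{(\mu(\theta)-\bar x)^2}{2\delta^2}\Big). \tag{7}$$

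Integrating first in $\theta_1$ shows that $Z_n/\delta$ lies between two positive constants. The model with the uniform prior is admissible on $\mathcal X=[-1/4,1/4]$.

Call a SAM *$\kappa$-regular* if its factors $a_{ij}$ are nonnegative Borel functions and each ratio $a_{ik}/a_{ij}$ is monotone on each of at most $\kappa$ intervals that partition $I$. We set the ratio to $+\infty$ where $a_{ij}=0$. An interval may be a point. Different rules may use different shapes.

Gaussian SAMs are 2-regular. The real exponential field is o-minimal (Wilkie 1996). A definable family of one-variable functions in an o-minimal structure has a uniformly bounded number of monotone pieces (van den Dries 1998, Chap. 3). So all SAMs of one nonnegative tame shape are $\kappa$-regular for one $\kappa$. Thus the next theorem implies Theorem 1(ii).

**Theorem 5** *Ridge Theorem. There are constants $\epsilon_0,c>0$ that depend only on $p$ such that every $\kappa$-regular $m$-rule SAM $F$ with $\int|F-f_n|\le\epsilon_0$ satisfies*

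$$m^6\kappa^5\ge c\sqrt n. \tag{8}$$

The proof has two parts. Comparisons between rules cannot follow the ridge $\mu=\bar x$. So the SAM denominator nearly factors on many small squares along the ridge. The SAM then has low rank on those squares while the posterior has high rank.

### 4.2 Comparisons between rules cannot follow the ridge

A *threshold set* has the form $E=\{\theta\in I^4:\alpha(\theta_1,\theta_3)<\beta(\theta_2,\theta_4)\}$ for Borel functions $\alpha$ and $\beta$ with values in $[0,\infty]$. Let $0<\rho<1/100$. The constants in this subsection are absolute.

The next lemma combines the $L^2$ smoothing of the Radon transform with the usual logarithmic bound for triangular truncation (Kwapień and Pełczyński 1970). Hatami et al. (2020) use a related discrete phenomenon to separate sign rank from discrepancy.

**Lemma 2** *Let $E$ be a threshold set and let $V(h)=\operatorname{vol}\{\theta\in E:|\mu(\theta)-h|\le\rho\}$. If $|h-h'|\le8\rho$ then*

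$$|V(h)-V(h')|\le C\rho^{3/2}\log(1/\rho).$$

*Proof* First let $E$ be a product $X\times Y$ of sets in the $(\theta_1,\theta_3)$ and $(\theta_2,\theta_4)$ planes. Put $X_\lambda(\theta_3)=\int1_X(\theta_1,\theta_3)e^{i\lambda\theta_1}d\theta_1$ and define $Y_\lambda(\theta_4)$ likewise. Plancherel's theorem gives

$$\Big|\int_Ee^{i\lambda\mu}\Big|=\Big|\iint X_\lambda(\theta_3)Y_\lambda(\theta_4)e^{i\lambda\theta_3\theta_4}\,d\theta_3\,d\theta_4\Big|\le\sqrt{\frac{2\pi}{|\lambda|}}\,\|X_\lambda\|_2\|Y_\lambda\|_2.$$

The Fourier transform of $1_{[h-\rho,h+\rho]}-1_{[h'-\rho,h'+\rho]}$ has modulus at most $2\rho\min(2,8\rho|\lambda|)\le8\rho^{3/2}|\lambda|^{1/2}$. The image under $\mu$ of volume on $E$ has a bounded density with compact support. So Parseval's identity and the Cauchy–Schwarz inequality give

$$|V(h)-V(h')|\le C\rho^{3/2}\int\|X_\lambda\|_2\|Y_\lambda\|_2\,d\lambda\le C'\rho^{3/2}\sqrt{\operatorname{area}(X)\operatorname{area}(Y)}. \tag{9}$$

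Now take a general $E$. Let $J(t)=\operatorname{area}\{\alpha<t\}/5\in[0,1)$. The inequality $J(\alpha)<J(\beta)$ implies $\alpha<\beta$. Consider the set where $J(\alpha)<J(\beta)$ and the two binary expansions first differ at digit $k$. It is a union of products $X\times Y$ indexed by the common prefix. The sets $X$ are pairwise disjoint and so are the sets $Y$. So (9) and Cauchy–Schwarz bound its contribution by $C\rho^{3/2}$.

Sum over $k\le K=\lceil2\log_2(1/\rho)\rceil$. The rest of $E$ has $\alpha<\beta$ and $J(\beta)-J(\alpha)<2^{-K}$. Each section of this set with fixed $(\theta_2,\theta_4)$ has area at most $5\cdot2^{-K}$ by the definition of $J$. So the rest has volume $O(\rho^2)$. □

Parametrize part of the ridge by $\omega=(\theta_2,\theta_3,\theta_4)\in\Omega=[-1/4,1/4]^3$. Let $\theta(\omega)$ be the point with $\theta_1=\bar x-\theta_2-\theta_3\theta_4$. Define the square

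$$S_\omega=\{\theta(\omega)+(y,z,0,0):|y|,|z|\le\rho\}\subset I^4.$$

Write $A_j=w_ja_j$. Say that a set *cuts* $S_\omega$ if its indicator is not constant on $S_\omega$.

**Lemma 3** *Let the SAM be $\kappa$-regular and let $t>0$. The $\omega\in\Omega$ for which $E=\{A_j>tA_k\}$ cuts $S_\omega$ lie in a set of volume at most $C\kappa^2\rho^{2/5}$.*

*Proof* Factor each $A_j$ as $A_j'(\theta_1,\theta_3)A_j''(\theta_2,\theta_4)$. Then $E$ is a threshold set with $\alpha=tA_k'/A_j'$ and $\beta=A_j''/A_k''$. Here $\alpha=\infty$ where $A_j'=0$ and $\beta=0$ where $A_j''=0$.

Regularity in the first two coordinates splits $I^4$ into at most $\kappa^2$ boxes $B=J_1\times J_2\times I^2$. Each box has a vector $v=(\pm1,\pm1,0,0)$ such that $1_E$ is nondecreasing on $B$ in both $v_1\theta_1$ and $v_2\theta_2$. Discard the $\omega$ for which one of the first two coordinates of $\theta(\omega)$ lies within $3\rho$ of an endpoint of its partition. These have volume $O(\kappa\rho)$.

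Fix a box $B$. The set $E'=E\cap B$ is again a threshold set. Define

$$\Delta(\xi)=1_{E'}(\xi+2\rho v)-1_{E'}(\xi-2\rho v)$$

on the slab $\{\xi\in\mathbb R^2\times I^2:|\mu(\xi)-\bar x|\le\rho\}$. The two shifts change $\mu$ by the constants $\pm2\rho(v_1+v_2)$. So Lemma 2 bounds the integral of $\Delta$ over the slab by $C\rho^{3/2}\log(1/\rho)$. Monotonicity gives $\Delta\ge0$ unless $\xi_1$ or $\xi_2$ lies within $2\rho$ of an endpoint of $J_1$ or $J_2$ respectively. That part of the slab has volume $O(\rho^2)$. Hence $\{\Delta=1\}$ has volume at most $C\rho^{3/2}\log(1/\rho)$.

Suppose that $\omega$ was not discarded, that $\theta(\omega)\in B$, and that $E$ cuts $S_\omega$. Then $\theta(\omega)+\rho v\in E$ and $\theta(\omega)-\rho v\notin E$. So $\Delta=1$ at $\theta(\omega)+(h,0,0,0)$ for all $|h|\le\rho$. This change of variables from $(\omega,h)$ preserves volume. So these $\omega$ have volume at most $C\rho^{1/2}\log(1/\rho)\le C'\rho^{2/5}$. Sum over the boxes. □

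### 4.3 Low rank on squares along the ridge

*Proof of Theorem 5* Put $\eta=10^{-5}$ and $\rho=c_1(m\kappa)^{-5}$. Define

$$R_{jk}=\int_0^21_{\{A_j>tA_k\}}\,dt.$$

This equals $\min(2,A_j/A_k)$ where $A_k>0$. Its oscillation on $S_\omega$ is at most the measure of the $t$ for which $\{A_j>tA_k\}$ cuts $S_\omega$. Lemma 3 bounds the integral over $\Omega$ of the sum of these measures by $Cm^2\kappa^2\rho^{2/5}=Cc_1^{2/5}$. Choose $c_1$ small. Markov's inequality gives

$$\sum_{j,k}\operatorname{osc}_{S_\omega}R_{jk}\le\eta \tag{10}$$

on at least half of $\Omega$. Shrink $c_1$ so that $p$ stays within a factor $1\pm\eta$ of its central value on every square.

Fix an $\omega$ that satisfies (10). Let $A_k$ be largest at the center of $S_\omega$. We have $R_{kk}=1_{\{A_k>0\}}$ and so $A_k>0$ on the whole square. Also $R_{jk}\le1+\eta<2$ there. So $R_{jk}=A_j/A_k$. Thus $\sum_jA_j/A_k=q(1+e)$ for a constant $q\ge1$ and a function $e$ with $|e|\le\eta$. The function

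$$G=(1+e)F=\sum_{j=1}^m\frac{c_j}q\,\frac{A_j}{A_k}$$

is a sum of $m$ products of a function of $y$ and a function of $z$.

Let $H=f_n(\theta(\omega))$ and $f^*(y,z)=He^{-(y+z)^2/(2\delta^2)}$. Then $H\delta\ge c_2>0$ by (7). We also have

$$|G-f^*|\le2|F-f_n|+3\eta f^*,\qquad\int_{S_\omega}f^*\le6\rho H\delta. \tag{11}$$

Put $M=\lfloor\rho/(10\delta)\rfloor$ and suppose that $M\ge2m$. Take $s,t\in[0,\delta/2]$. Sample at $y_i=10\delta i+s$ and $z_j=-10\delta j+t$ for $0\le i,j<M$. The matrix $f^*(y_i,z_j)$ has diagonal entries above $0.6H$. Its off-diagonal row and column sums are at most $2H\sum_{l\ge1}e^{-40l^2}<0.1H$. So all its singular values exceed $H/2$.

The matrix $G(y_i,z_j)$ has rank at most $m$. So the difference of the two matrices has at least $M-m$ singular values above $H/2$. The sum of the absolute entries of a matrix bounds the sum of its singular values. Hence

$$\sum_{i,j}|G-f^*|(y_i,z_j)\ge MH/4.$$

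Integrate over $s$ and $t$. The sampled cells are disjoint and $M\ge\rho/(20\delta)$. So $\int_{S_\omega}|G-f^*|\ge\rho H\delta/320$. Then (11) gives $\int_{S_\omega}|F-f_n|\ge c_2\rho/700$.

The $\omega$ that satisfy (10) have volume at least $1/16$. Fix $\theta_3$ and $\theta_4$. A given point lies in $S_\omega$ only for a set of values of $\theta_2$ of length at most $2\rho$. So

$$2\rho\int_{I^4}|F-f_n|\ge\frac1{16}\cdot\frac{c_2\rho}{700}.$$

This is impossible if $\epsilon_0<c_2/22400$. Therefore $M<2m$. So $\rho<20m\delta$ and (8) follows. □

**Corollary 5.1** *Limits of semi-conjugacy. Let every factor $a_{ij}$ be a product of at most $k$ Laplace sets. Then $L^1$ error $\epsilon_0$ in model (6) requires $mk\ge cn^{1/12}$. The same holds for products of beta sets and for products of gamma sets.*

*Proof* The logarithm of a ratio of Laplace products is piecewise linear with $O(k)$ pieces. A ratio of beta or gamma products has a rational logarithmic derivative of degree $O(k)$ on the common support. It equals $0$ or $\infty$ on the boundedly many remaining intervals. So $\kappa=O(k)$. □

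**Corollary 5.2** *Bounded rule count for sinc. Each $\epsilon>0$ has an order $K$ such that sinc grid SAMs of order $K$ reach $L^1$ error $\epsilon$ in model (6) for all $n$ and all $|\bar x|\le1/4$.*

*Proof* Choose a polynomial $\tilde p$ within $\epsilon'\le1$ of $p$. Put $r=\tilde p/\big(Z_nE_L(n(\mu-\bar x)^2/2)\big)$. Its degree does not depend on $n$. Integrate first in $\theta_1$ and use (F3) and $E_L(y)\ge y$ to get

$$\int|r-f_n|\le C\epsilon'+C\int_{\mathbb R}\min(2^{-L},2/t^2)\,dt.$$

This is at most $\epsilon$ for small $\epsilon'$ and large $L$. Apply Theorem 2. □

## 5 Conclusion

Iterative Bayesian inference with an analytic log-likelihood in fixed dimension need not cause rule explosion. A data-independent sinc grid of polylogarithmic size approximates the joint posterior and all its marginals. The same rule count holds for every smooth decaying shape that changes sign. Nonnegative tame shapes need polynomially many rules. Semi-conjugate sets can at best trade rules against factors per rule.

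These are theorems about representation. They do not show that gradient descent finds the rules. The exponent for marginals grows with the number of integrated coordinates. We do not claim that it or the exponent $1/12$ is sharp. An open problem is whether the Ridge Theorem holds for arbitrary nonnegative factorable sets with no bound on their oscillation.

## Appendix: Proof of Theorem 4

We first restate the theorem.

**Theorem 4** *Marginalization Theorem. Let the real function $r(u,\tau)$ have size at most $s$ on $I^d\times I$. Then a real function $R$ of size $\mathrm{poly}(s)$ on $I^d$ satisfies $|R(u)-\int_Ir(u,\tau)\,d\tau|\le2^{-s}$ for all $u\in I^d$.*

Quadrature adapted to known poles is classical (Gautschi 1999). Here the poles move with $u$ and can collide. The next lemma covers them with a short list of rational functions of $u$. Its ingredients are a quantitative complex form of Thom encoding by derivatives (compare Coste and Roy 1988), Bernoulli's method for a dominant root, and an elementary power-sum bound of the kind in Turán (1984). We write poly for $\mathrm{poly}(s)$. All bounds are uniform in $u$.

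**Lemma 4** *Let $\psi(z)$ be monic of degree $N\le s$. Let its coefficients be functions of $u$ of size at most $s$. Then there are poly many functions $\zeta_l(u)$ of size poly such that for every $u$ each root of $\psi$ lies within $2^{-s}$ of some $\zeta_l(u)$.*

*Proof* List the roots as $z_1,\dots,z_N$ with multiplicity. They have modulus at most $\Lambda=2^{2s+1}$. Put $\rho=2^{-s}/(8N^2)$. Fix $u$ and a root $z_*$. Call a root $z$ *far* if $|z-z_*|>\rho$. Each choice below will come from a list that does not depend on $u$ or $z_*$.

*Step 1: Derivatives separate roots.* Each far root $z$ has an index $1\le l\le N$ with

$$|\psi^{(l)}(z)-\psi^{(l)}(z_*)|\ge\tfrac12\max\big(|\psi^{(l)}(z_*)|,\rho^N\big). \tag{12}$$

To see this put $h=z-z_*$ and $\Psi(t)=\psi(z_*+ht)$. Let $D_l=\Psi^{(l)}(0)$ and $\Delta_l=\Psi^{(l)}(1)-\Psi^{(l)}(0)$. Note that $\Delta_0=0$ and $D_N=N!h^N$. The Bernoulli numbers $B_k$ satisfy the operator identity $\partial=\sum_k(B_k/k!)\,\partial^k(e^\partial-1)$ on polynomials. So $D_{l+1}=\sum_k(B_k/k!)\Delta_{l+k}$ for $l\ge0$.

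We have $\sum_k|B_k|/k!=\frac52-\frac12\cot\frac12<2$. So the largest $|\Delta_l|$ is at least $\frac12\max_{k\ge1}|D_k|\ge\frac12\max(|D_l|,|h|^N)$. Its index satisfies $1\le l\le N$. Divide by $|h|^l$ to get (12).

*Step 2: Grids.* Let $2^{-\mathrm{poly}}\le\lambda\le1\le\Lambda'\le2^{\mathrm{poly}}$. There is an $\eta=2^{-\mathrm{poly}}$ and a list of poly many sets $\mathcal G\subset\mathbb C$ with the following properties.

- Each $\mathcal G$ has poly many points. Each point has modulus at most $2^{\mathrm{poly}}$.
- Each $y$ with $|y|\le\Lambda'$ lies within $\max(|y|,\lambda)/10$ of every $\mathcal G$.
- Any $N^2$ given numbers all lie at distance at least $\eta$ from some one $\mathcal G$.

Take a logarithmic polar grid $\mathcal G_0$ that has the second property with 20 in place of 10. Put $\eta=\lambda/(40N^2|\mathcal G_0|)$. Use the translates $\mathcal G_0+2\eta k$ for $0\le k\le N^2|\mathcal G_0|$. A pair of a grid point and a given number excludes at most one $k$. So some translate remains.

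Apply this with $\lambda=\rho^N$ to the numbers $\psi^{(l)}(z_j)$. Put $J=N|\mathcal G|$ and define $v(z)\in\mathbb R^J$ at each root by

$$v_{l,c}(z)=\log_2\frac{|\psi^{(l)}(z)-c|}{|\psi^{(l)}(z_*)-c|},\qquad1\le l\le N,\quad c\in\mathcal G.$$

Each far root has a coordinate $v_{l,c}(z)\ge2$. Indeed take $l$ from (12) and take $c$ closest to $\psi^{(l)}(z_*)$. The ratio is then at least $(\frac12-\frac1{10})/\frac1{10}=4$.

*Step 3: One polynomial isolates the root.* Call $e\in\{1,\dots,2N\}^J$ *good* if $|\langle e,v(z)\rangle|\ge1$ for all far roots $z$. Fix a far root and fix all entries of $e$ but one where $v(z)$ is at least 2. At most one value of that entry fails. So at least half of all $e$ are good.

The set of good $e$ depends only on the number of far roots and on the signs of the expressions $\langle e,v(z)\rangle\pm1$. These are at most $H=2N(2N)^J$ affine functions of at most $NJ$ real variables. They have at most $(2H+1)^{NJ}$ sign patterns. So at most $2^{\mathrm{poly}}$ good sets can occur. Averaging shows that some $e$ lies in at least half of any collection of these sets. Repeating this choice gives a fixed list of poly many $e$ that meets every good set.

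Take a good $e$ from this list and put

$$w(z)=\prod_{l,c}\big(\psi^{(l)}(z)-c\big)^{e_{l,c}}.$$

Then $2^{-\mathrm{poly}}\le|w|\le2^{\mathrm{poly}}$ at all roots. A far root has $|w(z)/w(z_*)|\notin(\frac12,2)$ and so $|w(z)-w(z_*)|\ge|w(z_*)|/2$. Apply Step 2 to the numbers $w(z_j)$ with $\lambda$ equal to their uniform lower bound. Subtract from $w$ the grid point closest to $w(z_*)$. The resulting polynomial $W$ satisfies

$$|W(z_j)|\ge2^{-\mathrm{poly}}\ \text{ for all }j,\qquad|W(z)|\ge4|W(z_*)|\ \text{ for far }z. \tag{13}$$

It belongs to a fixed list of poly many polynomials of degree poly. Their coefficients have size poly by Lemma 1.

*Step 4: Power sums extract the root.* Let $T$ be the companion matrix of $\psi$. Choose an integer $L=\mathrm{poly}$ with $2\Lambda4^{-L}\le\rho$. For each listed $W$ let $Y$ be the adjugate of $W(T)$. For $1\le k\le N$ define

$$S_0=\operatorname{tr}Y^{kL},\qquad S_1=\operatorname{tr}(TY^{kL}),\qquad\zeta=\frac{S_1\overline{S_0}}{|S_0|^2+\gamma}. \tag{14}$$

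Here $\gamma=2^{-\mathrm{poly}}$ is a constant chosen below. Each $\zeta$ has size poly on the whole cube by Lemma 1. These functions form the required list.

Triangularizing $T$ gives $S_0=\sum_jy_j^{kL}$ and $S_1=\sum_jz_jy_j^{kL}$ with $y_j=\prod_{i\ne j}W(z_i)$. Take the $W$ in (13). Then $y=\max_j|y_j|\ge2^{-\mathrm{poly}}$. Far roots have $|y_j|\le y/4$.

Some $k\le N$ has $|S_0|\ge y^{kL}/N$. Otherwise the first $N$ power sums of the numbers $(y_j/y)^L$ have modulus at most some $\beta<1/N$. Newton's identities and induction then bound their elementary symmetric functions of orders $1,\dots,N$ by $\beta$. The monic polynomial with these roots could have no root of modulus 1. This contradicts the definition of $y$.

This $k$ gives

$$|S_1/S_0-z_*|\le N^2(\rho+2\Lambda4^{-L})\le2^{-s-2}.$$

Also $|S_0|\ge2^{-\mathrm{poly}}$ and $|\zeta-S_1/S_0|\le(\Lambda+1)\gamma/|S_0|^2$. A small enough $\gamma=2^{-\mathrm{poly}}$ gives $|\zeta-z_*|\le2^{-s}$. □

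*Proof of Theorem 4* We move the integral to the real line. We then approximate its residue sum by a symmetric function of all the poles.

*Step 1: An integral over the line.* Put $\tau(t)=2t/(1+t^2)$ and $c(t)=(1-t^2)/(1+t^2)$. Then

$$\int_Ir(u,\tau)\,d\tau=\int_{\mathbb R}r(u,\tau(t))\,|c(t)|\,\frac{dt}{1+t^2}.$$

We have $|r|\le2^{2s}$. So we can replace $|c|$ by an approximant of size poly from (F1) and change the integral by at most $2^{-s-1}$. The integrand becomes $U/((1+t^2)V)$ for real polynomials $U$ and $V$ in $(u,\tau,c)$ of degree at most $k=\mathrm{poly}$. They satisfy $|U|\le2^{\mathrm{poly}}$ and $2^{-\mathrm{poly}}\le V\le2^{\mathrm{poly}}$ on the cube.

Multiply numerator and denominator by $(1+t^2)^k$. The denominator is now a polynomial in $t$ of degree $N=2k+2$ with leading coefficient $V(u,0,-1)$. Divide both by this coefficient. The integrand becomes $\varphi(t)/\psi(t)$ for real polynomials with $\psi$ monic, $\deg\varphi\le N-2$, and $\psi\ge2^{-\mathrm{poly}}$ on $\mathbb R$.

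The coefficients of a polynomial of degree $N$ are at most $2^{O(N)}$ times its maximum modulus on $I$. So the coefficients of $\varphi$ and $\psi$ have size poly in $u$. The roots of $\psi$ have modulus at most some $\Lambda=2^{\mathrm{poly}}$. Each root $z$ satisfies $\psi(\operatorname{Re}z)\le|\operatorname{Im}z|(2\Lambda)^{N-1}$. So $|\operatorname{Im}z|\ge100\rho$ for some $\rho=2^{-\mathrm{poly}}$. The residue theorem gives

$$\int_{\mathbb R}\frac\varphi\psi\,dt=2\pi i\sum_{\psi(z)=0,\ \operatorname{Im}z>0}\operatorname{Res}_z\frac\varphi\psi. \tag{15}$$

*Step 2: A rational selector for the upper poles.* Lemma 4 gives poly many $\zeta_l$ of size poly that cover the roots within $\rho$. Let $\alpha$ range over the numbers $\operatorname{Re}\zeta_l+i2^b$ for all $l$ and all integers $b$ with $\rho\le2^b\le2\Lambda$. For an integer $L\ge1$ define

$$A(z)=\prod_\alpha(z-\alpha)^L,\qquad A^*(z)=\prod_\alpha(z-\bar\alpha)^L,\qquad\chi=\frac{A^*}{A+A^*}.$$

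Let $z$ be a root with $y=\operatorname{Im}z>0$ and let $|w-z|\le\rho$. Choose $l$ with $|\zeta_l-z|\le\rho$. Choose $b$ with $y\le2^b<2y$. The corresponding $\alpha$ satisfies

$$\frac{|w-\alpha|}{|w-\bar\alpha|}\le\frac{2^b-y+2\rho}{2^b+y-\rho}\le\frac12.$$

The ratio is at most 1 for every other $\alpha$. So $|A/A^*|\le2^{-L}$ on the closed $\rho$-discs about the upper roots. Conjugation gives $|A^*/A|\le2^{-L}$ on the discs about the lower roots. Thus $\chi$ is holomorphic near all these discs. It lies within $2^{1-L}$ of 1 on the upper discs and within $2^{1-L}$ of 0 on the lower discs. Define

$$\tilde R(u)=2\pi i\sum_{\psi(z)=0}\operatorname{Res}_z\frac{\chi\varphi}\psi. \tag{16}$$

The difference between (16) and (15) is the integral of $(\chi-1_{\{\operatorname{Im}z>0\}})\varphi/\psi$ over the boundary of the union of the discs. This boundary has length at most $2\pi N\rho$. It has $|\psi|\ge\rho^N$ and $|\varphi|\le2^{\mathrm{poly}}$. These bounds do not depend on $L$. So some $L=\mathrm{poly}$ makes the difference at most $2^{-s-1}$.

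*Step 3: The residue sum has polynomial size.* The polynomials $A+A^*$ and $\psi$ have no common root. So a unique polynomial $q$ of degree less than $N$ solves

$$(A+A^*)\,q\equiv A^*\varphi\pmod\psi.$$

The function $(\chi\varphi-q)/\psi$ is holomorphic at the roots of $\psi$. So the residue sum in (16) equals the sum of all residues of $q/\psi$. This is the coefficient of $z^{N-1}$ in $q$.

Let $T$ be the matrix of multiplication by $z$ modulo $\psi$ in the monomial basis. The coefficients of $q$ solve a linear system with matrix $(A+A^*)(T)$. The right side is the first column of $(A^*\varphi)(T)$. All entries have size poly by Lemma 1. The determinant is $\prod_j(A+A^*)(z_j)$ over the roots with multiplicity. An upper root has $|A+A^*|\ge|A^*|/2\ge\rho^{\deg A}/2$. A lower root obeys the same final bound by conjugation. So the determinant has modulus at least $2^{-\mathrm{poly}}$.

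Cramer's rule and Lemma 1 show that $\tilde R$ has size poly. Then $R=\operatorname{Re}\tilde R$ has size poly and total error at most $2^{-s}$. □
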